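# Isolated minimizers in constrained set-valued optimization without inner calmness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the finite-dimensional problem $\min_C F(x)$, $G(x)\cap(-K)\neq\emptyset$, with $C$ pointed, $F$ locally $C$-Lipschitz and $G$ locally Lipschitz, at a pair $(x^0,y^0)$ with $y^0$ properly efficient in $F(x^0)$. The Dini sufficient condition of Ginchev and Rocca for isolated minimizers requires inner calmness of $G(\cdot)\cap(-K)$ at a point. For convex-valued $G$ we replace this point by a convex set. We then determine exactly the compact sets $A$ such that calmness can be dropped for all $G$ with $G(x^0)=A$, when the Dini condition is imposed uniformly on $A\cap(-K)$. This is done both for arbitrary and for convex-valued $G$. For these sets the uniform condition is necessary and sufficient for an isolated minimizer that is stable under small Lipschitz perturbations, and it gives the exact radius of stability.

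*Key words:* Set-valued optimization, Isolated minimizers, Dini derivatives, Inner calmness, Faces of convex sets.

*Math. Subject Classification:* 49J53, 49J52, 90C29, 90C31, 90C46.

## 1 Introduction

This paper deals with the set-valued optimization problem (svp)
$$\min{}_C F(x),\qquad G(x)\cap(-K)\neq\emptyset. \tag{1}$$
Its data are closed convex cones $C\subset\mathbb R^m$, $K\subset\mathbb R^p$ and set-valued functions (svf) $F:\mathbb R^n\rightsquigarrow\mathbb R^m$, $G:\mathbb R^n\rightsquigarrow\mathbb R^p$ with non-empty values. Under the assumptions (H) of Section 2, Ginchev and Rocca [9, Theorem 2] proved that $(x^0,y^0)$ is an isolated minimizer if some $z^0\in G(x^0)\cap(-K)$ satisfies
$$\forall\,u\neq0:\quad (F\times G)'(x^0,(y^0,z^0);u)\cap\big(-(C\times K[-z^0])\big)=\emptyset \tag{2}$$
and, for some $\ell>0$,
$$\mathbb G(x^0,z^0):\quad d\big(z^0,G(x)\cap(-K)\big)\le\ell\|x-x^0\|\ \text{ for all feasible $x$ near $x^0$.}$$
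They also showed that the second hypothesis cannot simply be omitted. Verifying it requires control of the sets $G(x)\cap(-K)$ at all nearby points.

Related notions have been studied under the names strict, firm and sharp minimizers, see [8], [11], [1]. Condition $\mathbb G(x^0,z^0)$ is now called inner calmness of $G(\cdot)\cap(-K)$ relative to its domain. Benko [2] weakened it to inner calmness\* and fuzzy inner calmness\*. Benko and Mehlitz [3, Theorems 3.1 and 4.1] showed, under local closedness, that the fuzzy property is equivalent to the formula for the tangent cone to the domain in terms of graphical derivatives. So an argument based on that formula cannot go further.

We prove three results under (H).

* Theorem 1 contains the theorem of [9] and its inner calm\* version. For convex-valued $G$ it replaces $z^0$ by a convex set.
* Theorem 2 has no calmness hypothesis. It assumes that $G(x^0)$ is compact and satisfies one of three geometric conditions, the last of which is for convex-valued $G$. A uniform version of (2) is then necessary and sufficient for a stable isolated minimizer. This covers, for instance, every convex-valued $G$ for which $G(x^0)$ is a polytope and $K$ is polyhedral.
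* Theorem 3 shows that these geometric conditions are exact: every other compact value $G(x^0)$ admits a counterexample in the corresponding class.

Example 1 shows that the results apply where even fuzzy inner calmness\* fails. The key identity (10) is a formula for the derivative of a marginal function. Such formulas are usually derived from a first-order approximation of the svf, as in Demyanov and Rubinov [6]. Here the dependence on $x$ is merely Lipschitz.

## 2 Preliminaries

All norms are Euclidean, $\bar B$ is the closed unit ball, and $d$ denotes the infimal distance between points or sets. We write $\operatorname{ri}S$, $\operatorname{aff}S$ and $T(S,z)$ for the relative interior, the affine hull and the contingent cone. The positive polar of a convex cone $M$ is $M'$, and
$$d(w,-M)=\max\{\langle\eta,w\rangle\mid\eta\in M',\ \|\eta\|\le1\}.$$
For $Z\subset\mathbb R^p$ put $K'[Z]=K'\cap Z^\perp$ and $K[Z]=(K'[Z])'$. For $Z=\{z\}$ with $z\in-K$ these are the cones $K'[-z]$ and $K[-z]$ of [9], and $-K[-z]=T(-K,z)$. The sets $(-K-z)/t$ increase as $t\downarrow0$, whence
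$$d(z+t_kw^k,-K)/t_k\to d(w,-K[-z])\quad\text{if } w^k\to w,\ t_k\to0^+. \tag{3}$$

A point $x$ is feasible if $G(x)\cap(-K)\ne\emptyset$. A point $y^0\in F(x^0)$ is properly efficient, written $y^0\in p\text{-Min}_CF(x^0)$, if for some $\alpha>0$
$$d(y-y^0,-C)\ge\alpha\|y-y^0\|\quad\text{for all }y\in F(x^0). \tag{4}$$
A pair $(x^0,y^0)$ with $x^0$ feasible is an *i-minimizer* (isolated minimizer) if (4) holds and, for some $\alpha'>0$, we have $d(F(x)-y^0,-C)\ge\alpha'\|x-x^0\|$ for all feasible $x$ near $x^0$. For pointed $C$ these definitions agree with those given in [9] through the oriented distance, since the two distances coincide when either is positive.

An svf $\Phi$ is Lipschitz with constant $L$ on a set if $\Phi(x)\subset\Phi(x')+L\|x-x'\|\bar B$ there. Its Dini derivative $\Phi'(x^0,v^0;u)$ is the closed set of all limits of sequences $(v^k-v^0)/t_k$ with $t_k\to0^+$ and $v^k\in\Phi(x^0+t_ku)$. Our standing assumptions are the following.

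**(H)** *The cone $C$ is pointed, $x^0$ is feasible, $y^0\in p\text{-Min}_CF(x^0)$, and the svf $F(\cdot)+C$ and $G$ are Lipschitz with constant $L$ near $x^0$.*

The first lemma is a variant of an estimate from [5], quoted as Lemma 2 in [9].

**Lemma 1** *Under (H) there is $\kappa>0$ such that $\|y-y^0\|\le\kappa\big(\|x-x^0\|+d(y-y^0,-C)\big)$ for all $x$ near $x^0$ and $y\in F(x)$.*

**Proof.** Write $y=y'+c+b$ with $y'\in F(x^0)$, $c\in C$ and $\|b\|\le L\|x-x^0\|$. Put $r=L\|x-x^0\|+d(y-y^0,-C)$. Then $d(y'-y^0+c,-C)\le r$, hence $d(y'-y^0,-C)\le r$, and (4) gives $\|y'-y^0\|\le r/\alpha$. Consequently $d(c,-C)\le r+r/\alpha$. Since $C$ is closed and pointed, $d(\cdot,-C)\ge\gamma\|\cdot\|$ on $C$ for some $\gamma>0$. Thus $y'-y^0$, $c$ and $b$ are all bounded by fixed multiples of $r$. □

A *perturbation* of (1) replaces $F,G$ by $F+f_1$, $G+f_2$, where $f_1,f_2$ are single-valued, Lipschitz near $x^0$ and zero at $x^0$. Its *size* is the larger of the Lipschitz moduli of $f_1,f_2$ at $x^0$. An i-minimizer is *stable* if it remains one under all perturbations of sufficiently small size. Put
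$$\varphi(x)=\max\{d(F(x)-y^0,-C),\,d(G(x),-K)\},\qquad \varphi'(u)=\liminf_{t\to0^+}\frac{\varphi(x^0+tu)}t .$$
Under (H) the function $\varphi$ is Lipschitz near $x^0$ and $\varphi(x^0)=0$. Hence $\varphi'$ is Lipschitz, and
$$\rho:=\min_{\|u\|=1}\varphi'(u)=\liminf_{x\to x^0}\frac{\varphi(x)}{\|x-x^0\|}.$$
The next lemma adapts the perturbation and radius theorems for strong metric subregularity, see [4, Theorem 2.1] and [7].

**Lemma 2** *Assume (H). The pair $(x^0,y^0)$ is an i-minimizer for every perturbation of size less than $\rho$. It is not an i-minimizer for some perturbation of size at most $\rho$.*

**Proof.** A perturbation changes $\varphi(x)$ by at most $\max_i\|f_i(x)\|$. If its size is less than $\rho$, the perturbed function $\varphi$ is therefore at least a positive multiple of $\|x-x^0\|$ near $x^0$. At feasible points its second term vanishes, and the first claim follows.

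Choose a unit vector $u$ and points $x^k=x^0+t_ku$ with $t_k\to0^+$ and $\varphi(x^k)/t_k\to\rho$. Passing to a subsequence, we may assume that $t_{k+1}\le t_k/2$ and that there are
$$v^k\in t_k^{-1}\big((F(x^k)-y^0+C)\times(G(x^k)+K)\big)$$
converging to a vector $v$ whose two components have norm at most $\rho$. Let $h(t_k)=-t_kv^k$, let $h$ be affine on each $[t_{k+1},t_k]$, and let it be zero for $t\le0$ and constant for $t\ge t_1$. Its slopes
$$-v^k-\frac{t_{k+1}}{t_k-t_{k+1}}(v^k-v^{k+1})$$
tend to $-v$. So $(f_1,f_2)(x)=h(\langle u,x-x^0\rangle)$ has size at most $\rho$. The points $x^k$ are feasible for the perturbed problem, and $d(F(x^k)+f_1(x^k)-y^0,-C)=0$. □

A Dini derivative only records points of $G(x^0+tu)$ within $O(t)$ of its base point. The following lemma turns a sequence that approaches a convex set at this rate into one that approaches a fixed point at this rate. The idea is related to the fact that epi-convergent convex functions converge pointwise in the interior of the limiting domain [13, Theorem 7.17].

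**Lemma 3** *Let $G$ be convex-valued and Lipschitz with constant $L$ near $x^0$. Let $Z\subset G(x^0)$ be convex, $q\in\operatorname{ri}Z$, and $x^k=x^0+t_ku$ with $\|u\|=1$, $t_k\to0^+$. Suppose that $z^k\in G(x^k)$, $z^k\to z$ and $d(z^k,\operatorname{aff}Z)\le\ell t_k$. Fix $\lambda\in(0,1)$ and put $z_\lambda=(1-\lambda)z+\lambda q$. Then for large $k$ there are $g^k\in G(x^k)$ with*
$$\|g^k-z_\lambda\|\le(\ell+L)t_k,\qquad \langle\eta,g^k\rangle\le(1-\lambda)\langle\eta,z^k\rangle+\lambda L\|\eta\|t_k\quad\forall\,\eta\in Z^\perp. \tag{5}$$

**Proof.** Let $f^k$ be the projection of $z^k$ on $\operatorname{aff}Z$, so that $f^k\to z\in\operatorname{aff}Z$. The points $q^k=q+\frac{1-\lambda}{\lambda}(z-f^k)$ lie in $\operatorname{aff}Z$ and tend to $q$. Hence $q^k\in Z$ for large $k$. Choose $\tilde q^k\in G(x^k)$ with $\|\tilde q^k-q^k\|\le Lt_k$, and put $g^k=(1-\lambda)z^k+\lambda\tilde q^k\in G(x^k)$. Then
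$$g^k-z_\lambda=(1-\lambda)(z^k-f^k)+\lambda(\tilde q^k-q^k),$$
which gives the first inequality. The second follows from $\langle\eta,q^k\rangle=0$. □

We now introduce the geometric condition used for convex values. Let $A\subset\mathbb R^p$ be compact and convex, with $P=A\cap(-K)\ne\emptyset$. Fix $\bar z\in\operatorname{ri}P$, and let $E$ be the face of $A$ with $\bar z\in\operatorname{ri}E$. It is the smallest face containing $P$ [12, Theorems 18.1 and 18.2]. Let $V$ be the subspace parallel to $E$, and put
$$\delta(z)=d(z,\operatorname{aff}E),\qquad \Lambda=\{\eta\in K'\mid\langle\eta,a\rangle\ge0\ \ \forall\,a\in A\},\qquad \psi(z)=\max_{\eta\in\Lambda\cap\bar B}\langle\eta,z\rangle .$$
Each $\eta\in\Lambda$ is non-negative on $E$ and zero at $\bar z$, so $\Lambda\subset E^\perp$. The function $\psi$ is sublinear and $1$-Lipschitz, and $0\le\psi\le d(\cdot,-K)$. Since $\Lambda$ is the polar of $\mathbb R_+(A+K)$, we also have $\psi=d(\cdot,-\mathbb R_+(A+K))$. The condition is
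$$\mathbb E(A,K):\quad\begin{array}{c}\forall\,\varepsilon\in(0,1):\ \exists\,R>0:\ \forall\,z\in-K:\ \exists\,a\in A:\\[2pt] \delta\big(z+\varepsilon(a-\bar z)\big)\le R\,d(z,A),\qquad \psi\big(z+\varepsilon(a-\bar z)\big)\le\varepsilon\,d(z,A).\end{array}$$
It does not depend on the choice of $\bar z$. It says that a small multiple of $A-\bar z$ brings each point of $-K$ close to $\operatorname{aff}E$, at a small cost in every multiplier from $\Lambda$.

**Lemma 4** *Condition $\mathbb E(A,K)$ follows from the error bound*
$$\exists\,R>0:\ \forall\,z\in-K:\quad\delta(z)\le R\,d(z,A). \tag{6}$$
*The bound (6) holds in each of the following cases:*

*(i) $\operatorname{ri}A$ meets $-K$;*

*(ii) $A$ and $K$ are polyhedral;*

*(iii) $T(A,\bar z)\cap(-K[E])=V$.*

*If $A$ is a polytope, or $K$ is a half-space, then $\mathbb E(A,K)$ is equivalent to (6).*

**Proof.** If (6) holds, take $a=\bar z$ and use that $\psi=0$ on $-K$.

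In case (i) we have $E=A$, so (6) holds with $R=1$. In case (ii) Hoffman's error bound for linear inequalities [10] gives $d(z,P)\le R\,d(z,A)$ on $-K$. In case (iii) both cones contain $V$. Compactness of the unit sphere of $V^\perp$ then gives $c>0$ with $d(v,-K[E])\ge c\,d(v,V)$ on $T(A,\bar z)$. For $z\in-K$ and its projection $a^0$ on $A$ we have $z-\bar z\in-K[E]$, whence $c\,\delta(a^0)\le d(z,A)$. This yields (6).

For the last claim, let $R$ correspond to $\varepsilon=1/2$ in $\mathbb E(A,K)$.

$1^0$. Let $A$ be a polytope. Its face $E$ is exposed, so there is $\zeta\in V^\perp$ with $\delta(a)\le\langle\zeta,a-\bar z\rangle$ at the vertices, hence on all of $A$. For $z\in-K$, its projection $a^0$ on $A$, and $a$ from $\mathbb E(A,K)$, we obtain
$$\delta(a^0)\le\langle\zeta,a^0+\tfrac12(a-\bar z)-\bar z\rangle\le\|\zeta\|(R+1)\,d(z,A),$$
and (6) follows.

$2^0$. Let $K=\{z\mid\langle\eta,z\rangle\ge0\}$ with $\|\eta\|=1$. By (i) we may assume that $\eta\in\Lambda$. Let $h(t)=\max\{\delta(a)\mid a\in A,\ \langle\eta,a\rangle\le t\}$ be attained at $a^t$. Apply $\mathbb E(A,K)$ to $z=a^t-\langle\eta,a^t\rangle\eta$, for which $d(z,A)\le t$. The resulting point $a$ satisfies $\langle\eta,a\rangle\le t$. Hence
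$$Rt\ge\delta(z)-\tfrac12\delta(a)\ge \tfrac12h(t)-t.$$
Every $z\in-K$ satisfies $\delta(z)\le t+h(t)$ with $t=d(z,A)$, and (6) follows. □

## 3 First-order optimality conditions

For a convex set $Z\subset G(x^0)$ and $z\in Z$ define
$$(F\times G)'_Z(x^0,(y^0,z);u)=\operatorname*{Limsup}_{z'\to z,\ z'\in\operatorname{ri}Z}(F\times G)'(x^0,(y^0,z');u),$$
where constant sequences $z'$ are allowed. For $Z=\{z\}$ this is the ordinary Dini derivative.

**Theorem 1 (Sufficient Conditions, i-minimizers)** *Assume (H), and let $\mathcal Z$ be a family of non-empty convex subsets of $G(x^0)$. Suppose that all of them are singletons, or that $G$ is convex-valued near $x^0$. Suppose that for all $Z\in\mathcal Z$, $z\in Z\cap(-K)$ and $u\neq0$*
$$(F\times G)'_Z(x^0,(y^0,z);u)\cap\big(-(C\times K[Z])\big)=\emptyset. \tag{7}$$
*Suppose finally that the following holds.*

$\mathbb G(x^0,\mathcal Z)$: *Every sequence of feasible points $x^k\to x^0$, $x^k\ne x^0$, has a subsequence for which there are $Z\in\mathcal Z$ and $z^k\in G(x^k)\cap(-K)$ such that $z^k$ converges to a point of $Z$ and $d(z^k,\operatorname{aff}Z)=O(\|x^k-x^0\|)$.*

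*Then $(x^0,y^0)$ is an i-minimizer of svp (1).*

**Proof.** If not, there are feasible points $x^0+t_ku^k$ with $t_k\to0^+$, $\|u^k\|=1$, $u^k\to u$ and $d(F(x^0+t_ku^k)-y^0,-C)=o(t_k)$. Apply $\mathbb G(x^0,\mathcal Z)$ to them, and use the Lipschitz properties to move to $x^k=x^0+t_ku$ at a cost $o(t_k)$. Along a subsequence we obtain $Z\in\mathcal Z$, $\ell>0$, $y^k\in F(x^k)$ and $z^k\in G(x^k)$ such that $z^k\to z\in Z\cap(-K)$ and
$$d(y^k-y^0,-C)=o(t_k),\qquad d(z^k,-K)=o(t_k),\qquad d(z^k,\operatorname{aff}Z)\le\ell t_k .$$
By Lemma 1 we may assume that $(y^k-y^0)/t_k\to\bar y\in-C$.

$1^0$. Let $Z=\{z\}$. The sequence $(z^k-z)/t_k$ has a cluster point $w$, and $\langle\eta,w\rangle\le0$ for all $\eta\in K'[Z]$. The pair $(\bar y,w)$ contradicts (7).

$2^0$. Let $G$ be convex-valued. Fix $q\in\operatorname{ri}Z$, and apply Lemma 3 for each $\lambda\in(0,1)$. Here $z_\lambda\in\operatorname{ri}Z$. A cluster point $w_\lambda$ of $(g^k-z_\lambda)/t_k$ satisfies $(\bar y,w_\lambda)\in(F\times G)'(x^0,(y^0,z_\lambda);u)$, and by (5)
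$$\|w_\lambda\|\le\ell+L,\qquad\langle\eta,w_\lambda\rangle\le\lambda L\|\eta\|\quad\forall\,\eta\in K'[Z].$$
As $\lambda\to0^+$ we have $z_\lambda\to z$, and $w_\lambda$ has a cluster point $w\in-K[Z]$. Again $(\bar y,w)$ contradicts (7). □

**Remark 1** In dual form, (7) says that each $(\bar y,w)$ in the derivative admits $(\xi,\eta)\in C'\times K'[Z]$ with $\langle\xi,\bar y\rangle+\langle\eta,w\rangle>0$. The choice $\mathcal Z=\{\{z^0\}\}$ gives Theorem 2 of [9]. The family of all singletons in $G(x^0)\cap(-K)$ gives its inner calm\* version.

**Remark 2** Let $G$ be convex-valued, $G(x^0)$ a polytope, and $K$ arbitrary. Take any $\eta\in K'$ that is non-negative on $G(x^0)$, and put $Z=G(x^0)\cap\eta^\perp$. Then $\mathbb G(x^0,\{Z\})$ holds automatically. Indeed, checking the vertices gives $d(a,Z)\le\kappa\langle\eta,a\rangle$ on $G(x^0)$ for some $\kappa$. The Lipschitz property then yields $d(z,Z)=O(\|x-x^0\|)$ for $z\in G(x)\cap(-K)$.

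We now remove the calmness hypothesis altogether. Put $A=G(x^0)$, $P=A\cap(-K)$ and
$$\mu(u)=\inf\Big\{\max\{d(\bar y,-C),\,d(w,-K[-z])\}\ \Big|\ z\in P,\ (\bar y,w)\in(F\times G)'(x^0,(y^0,z);u)\Big\}. \tag{8}$$
The uniform version of (2) is
$$\forall\,u\ne0:\quad\mu(u)>0. \tag{9}$$

**Theorem 2 (Necessary and Sufficient Conditions, stable i-minimizers)** *Assume (H), let $A=G(x^0)$ be compact, and suppose that one of the following holds:*

*(a) $A$ meets $-\operatorname{int}K$;*

*(b) $T(A,z)\cap(-K[-z])=\{0\}$ for all $z\in P$;*

*(c) $G$ is convex-valued near $x^0$ and $\mathbb E(A,K)$ holds.*

*Then*
$$\mu(u)=\varphi'(u)\quad\text{for all }u\ne0. \tag{10}$$
*Consequently, $(x^0,y^0)$ is a stable i-minimizer of svp (1) if and only if (9) holds. The least size of a perturbation for which $(x^0,y^0)$ is not an i-minimizer equals $\min_{\|u\|=1}\mu(u)$.*

Cases (a) and (b) rest on standard arguments and are included to complete the classification. The main case is (c).

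**Proof.** By Lemma 2 and homogeneity it suffices to prove (10) for $\|u\|=1$. Put $\beta=\varphi'(u)$. The inequality $\beta\le\mu(u)$ follows by applying (3) to the sequences that define an element of the derivative.

For the reverse inequality choose $x^k=x^0+t_ku$, $y^k\in F(x^k)$ and $z^k\in G(x^k)$ such that $t_k\to0^+$ and
$$\max\{d(y^k-y^0,-C),\,d(z^k,-K)\}\le(\beta+o(1))t_k.$$
Note that $d(z^k,A)\le Lt_k$. By Lemma 1 and the compactness of $A$ we may assume that
$$(y^k-y^0)/t_k\to\bar y,\qquad d(\bar y,-C)\le\beta,\qquad z^k\to z^*\in P.$$
If $z\in P$, $g^k\in G(x^k)$ and $w$ is a cluster point of $(g^k-z)/t_k$, then $(\bar y,w)$ is admissible in (8).

*Case (a).* Take $z\in A\cap(-\operatorname{int}K)$ and $g^k\in G(x^k)$ with $\|g^k-z\|\le Lt_k$. Since $K[-z]=\mathbb R^p$, we get $\mu(u)\le\beta$.

*Case (b).* Suppose that $\|z^k-z^*\|/t_k\to\infty$ along a subsequence. The distances from $z^k$ to $A$ and to $-K$ are $O(t_k)$. So a cluster point of $(z^k-z^*)/\|z^k-z^*\|$ along that subsequence lies in $T(A,z^*)\cap(-K[-z^*])$, which is impossible. Hence $(z^k-z^*)/t_k$ has a cluster point $w$, and $d(w,-K[-z^*])\le\beta$ by (3). Thus $\mu(u)\le\beta$.

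*Case (c).* We proceed in two steps.

$1^0$. We claim that
$$\mu(u)\le\max\{d(y,-C),\psi(w)\}\quad\text{for all }z\in P,\ (y,w)\in(F\times G)'(x^0,(y^0,z);u). \tag{11}$$
Given $\varepsilon>0$, choose $s\ge0$, $a\in A$ and $z'\in K$ with $\|w+s(a+z')\|\le\psi(w)+\varepsilon$. Put $w'=w+s(a-z)$. Since $s(z+z')\in K[-z]$, we have $d(w',-K[-z])\le\psi(w)+\varepsilon$.

Let $(y,w)$ be generated along $r_j\to0^+$, with $g^j\in G(x^0+r_ju)$ and $(g^j-z)/r_j\to w$. Choose $\tilde a^j\in G(x^0+r_ju)$ with $\tilde a^j\to a$. For large $j$ the points $(1-sr_j)g^j+sr_j\tilde a^j$ belong to $G(x^0+r_ju)$, and their difference quotients at $z$ tend to $w'$. Thus $(y,w')$ is admissible in (8), and (11) follows.

$2^0$. Fix $N>\beta+L$. Since $A$ is bounded and $\bar z\in\operatorname{ri}E$, there is $\theta>0$ such that
$$\bar z-\theta(a-\bar z)\in\operatorname{ri}E\quad\text{for all }a\in A\cap\operatorname{aff}E.$$
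Let $\hat z^k$ be the projection of $z^k$ on $-K$. Then $d(\hat z^k,A)\le Nt_k$ for large $k$. Fix $\varepsilon\in(0,1)$. Condition $\mathbb E(A,K)$ provides $a^k\in A$ with
$$\delta\big(\hat z^k+\varepsilon(a^k-\bar z)\big)\le RNt_k,\qquad\psi\big(\hat z^k+\varepsilon(a^k-\bar z)\big)\le\varepsilon Nt_k .$$
Pass to a subsequence with $a^k\to a^*\in A$. Choose $\tilde a^k\in G(x^k)$ with $\|\tilde a^k-a^k\|\le Lt_k$, and put
$$v^k=\frac{z^k+\varepsilon\tilde a^k}{1+\varepsilon}\in G(x^k).$$
We have $(1+\varepsilon)(v^k-\bar z)=z^k+\varepsilon(\tilde a^k-\bar z)-\bar z$, and every $\eta\in\Lambda$ vanishes at $\bar z$. Therefore
$$\delta(v^k)=O(t_k),\qquad\psi(v^k)\le(\beta+\varepsilon N+\varepsilon L+o(1))\,t_k .$$
In particular the limit $(z^*+\varepsilon a^*)/(1+\varepsilon)$ of $v^k$ lies in $\operatorname{aff}E$, and hence so does $a^*$.

Apply Lemma 3 to the sequence $v^k$, with
$$Z=E,\qquad q=\bar z-\theta(a^*-\bar z),\qquad\lambda=\frac{\varepsilon/\theta}{1+\varepsilon+\varepsilon/\theta}.$$
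With these choices $a^*$ cancels, and
$$z_\lambda=\frac{z^*+(\varepsilon+\varepsilon/\theta)\bar z}{1+\varepsilon+\varepsilon/\theta}\in\operatorname{ri}P .$$
By (5) and $\Lambda\subset E^\perp$, the sequence $(g^k-z_\lambda)/t_k$ has a cluster point $w$ with
$$\psi(w)\le\beta+\varepsilon(N+L+L/\theta).$$
By (11) the same bound holds for $\mu(u)$. The constants $N$ and $\theta$ do not depend on $\varepsilon$, so $\mu(u)\le\beta$. □

**Remark 3** In case (c), the two steps show that $\mu(u)$ is the infimum of
$$\max\{\langle\xi,\bar y\rangle+\langle\eta,w\rangle\mid(\xi,\eta)\in C'\times\Lambda,\ \|\xi\|+\|\eta\|\le1\}$$
over $z\in\operatorname{ri}P$ and $(\bar y,w)\in(F\times G)'(x^0,(y^0,z);u)$. This gives a dual form of (9), with a single multiplier cone for all base points.

**Remark 4** Suppose that (9) fails in the setting of Theorem 2. The perturbation from Lemma 2 is then $o(\|x-x^0\|)$, so it changes neither the values nor the Dini derivatives at $x^0$. Hence, in this setting, every sufficient condition for i-minimizers that uses only these data implies (9).

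**Remark 5** Additional structure in $x$ can replace the conditions on $A$, by the usual Danskin-type argument. Let $G(x)=c(x)+Q(x)S$, with $S$ compact and convex and with the vector $c$ and the matrix $Q$ locally Lipschitz. In the proof above write $z^k=c(x^k)+Q(x^k)s^k$, assume that $s^k\to s$, and put $g^k=c(x^k)+Q(x^k)s$. Then $g^k-z^*=O(t_k)$ and $z^k-g^k\in A-z^*+o(t_k)$. So $\psi(g^k)\le(\beta+o(1))t_k$, and (11) gives (10).

Without such structure, the conditions on $A$ in Theorem 2 cannot be weakened.

**Theorem 3 (Exactness of the conditions on $G(x^0)$)** *Let $K\subset\mathbb R^p$ be a closed convex cone, $x^0\in\mathbb R^n$, and $A$ a compact set with $P=A\cap(-K)\ne\emptyset$. Suppose that either*

*(i) $A$ satisfies neither (a) nor (b), or*

*(ii) $A$ is convex and $\mathbb E(A,K)$ fails.*

*Then there is a Lipschitz svf $G$ with compact values, convex in case (ii), such that $G(x^0)=A$ and the following holds. For $C=\mathbb R_+$, $F(x)=\{-\|x-x^0\|\}$ and $y^0=0$, conditions (H) and (9) are satisfied, but feasible points accumulate at $x^0$. In particular $(x^0,y^0)$ is not an i-minimizer.*

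**Proof.** Both cases use the same construction. Suppose we are given a bounded function $e:A\to\mathbb R^p$, numbers $t_k\to0^+$, and points $a^k\in A$, $z^k\in-K$ with $\|z^k-a^k\|\le t_k$. Pass to a subsequence with $t_{k+1}\le t_k/4$, so that the intervals $I_k=[t_k/2,3t_k/2]$ are disjoint. With $r=\|x-x^0\|$ put
$$\tau_k(r)=\max\{0,1-2|r-t_k|/t_k\},\qquad b_k(r)=(1-\tau_k(r))\big(a^k+re(a^k)\big)+\tau_k(r)z^k,$$
$$H(x)=\{a+re(a)\mid a\in A\}\cup\{b_k(r)\mid k\ge1\}.$$
On $I_k$ we have $z^k-a^k-re(a^k)=O(t_k)$, and $\tau_k$ has Lipschitz constant $2/t_k$. So the functions $b_k$ have a common Lipschitz constant, and $H$ is Lipschitz. The point $b_k(r)$ belongs to the first set in $H(x)$ unless $r\in I_k$.

We take $G=\operatorname{cl}H$ in case (i). In case (ii) the function $e$ will be constant, and we take $G=\operatorname{conv}H$. In both cases $G$ is Lipschitz and compact-valued, and $G(x^0)=A$. Every $x$ with $\|x-x^0\|=t_k$ is feasible, since $b_k(t_k)=z^k$.

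It remains to choose the data so that (9) holds. By (3), it suffices to find $c>0$ for which there are no $z\in P$ and $g^j\in G(x^j)$, with $r_j=\|x^j-x^0\|\to0^+$, such that
$$\|g^j-z\|=O(r_j),\qquad d(g^j,-K)<c\,r_j\quad\text{for all }j. \tag{12}$$

$1^0$. *Case (i).* There are $z^*\in P$ and $0\ne v\in T(A,z^*)\cap(-K[-z^*])$. Choose $a^k=z^*+s_kv^k\in A$ with $s_k\to0^+$ and $v^k\to v$. Let $z^k$ be the projection of $a^k$ on $-K$, and put $t_k=\|z^k-a^k\|+s_k^2$. By (3), $t_k=o(\|a^k-z^*\|)$.

If $\operatorname{int}K\ne\emptyset$, let $e$ be a constant vector with $e+\bar B\subset\operatorname{int}K$. Otherwise take a unit vector $\eta\in K^\perp$, and let $e(a)=\eta$ if $\langle\eta,a\rangle\ge0$ and $e(a)=-\eta$ if $\langle\eta,a\rangle<0$. Since $A$ misses $-\operatorname{int}K$, either choice gives $d(a+re(a),-K)\ge r$ for all $a\in A$.

Suppose that (12) holds with $c=1$. Then $g^j=b_{k_j}(r_j)$ with $r_j\in I_{k_j}$ and $k_j\to\infty$. Hence $\|a^{k_j}-z\|=O(t_{k_j})$. This forces $z=z^*$ and contradicts $t_k=o(\|a^k-z^*\|)$.

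$2^0$. *Case (ii).* There are $\varepsilon\in(0,1)$ and $z^k\in-K$ such that, with $t_k=d(z^k,A)$, every $a\in A$ satisfies
$$\delta\big(z^k+\varepsilon(a-\bar z)\big)>kt_k\quad\text{or}\quad\psi\big(z^k+\varepsilon(a-\bar z)\big)>\varepsilon t_k. \tag{13}$$
This property persists for subsequences. Taking $a=\bar z$ gives $kt_k<\delta(z^k)\le t_k+\operatorname{diam}A$. Hence $t_k\to0$, and $t_k>0$ because $\delta$ vanishes on $P$. Let $a^k$ be the projection of $z^k$ on $A$.

By Lemma 4, $\operatorname{ri}A$ misses $-K$. So $A$ and $-K$ can be properly separated [12, Theorem 11.3]: some unit vector $\eta^0\in\Lambda$ is positive at a point of $A\cup K$. A suitable positive multiple $e$ of this point satisfies
$$\langle\eta^0,e\rangle=6/\varepsilon,\qquad\langle\eta,e\rangle\ge0\quad\forall\,\eta\in\Lambda.$$

Suppose that (12) holds with $c=\varepsilon/3$, and write $g=g^j$, $r=r_j$. The points of $A+re$ are at distance at least $6r/\varepsilon$ from $-K$. Therefore $r\in I_k$ for some $k=k_j$, and $k_j\to\infty$. By the construction of $G$,
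$$g=(1-\lambda)z^k+\lambda(a+re)\quad\text{for some }a\in A,\ \lambda\in[0,1].$$
Since $\langle\eta^0,z^k\rangle\ge-t_k\ge-2r$, we have $r>\langle\eta^0,g\rangle\ge-2r+6\lambda r/\varepsilon$. Thus $\lambda<\varepsilon/2$, and $\lambda'=\lambda/(1-\lambda)<\varepsilon$. The point $a'=\bar z+(\lambda'/\varepsilon)(a-\bar z)$ belongs to $A$, and
$$v:=z^k+\varepsilon(a'-\bar z)=\bar z+\frac{g-\bar z}{1-\lambda}-\lambda're .$$
Using $z\in E$, $\Lambda\subset E^\perp$ and the choice of $e$, we get
$$\delta(v)\le2\|g-z\|+r\|e\|=O(t_k),\qquad\psi(v)\le2\psi(g)<2cr\le\varepsilon t_k .$$
For large $j$ this contradicts (13). □

The first example shows that Theorem 2 applies beyond fuzzy inner calmness\*, and that the uniformity in (9) is needed.

**Example 1** Let $n=m=1$, $C=\mathbb R_+$, $K=\mathbb R\times\mathbb R_+$ and $x^0=y^0=0$. For $|x|\le1$ put $G(x)=\{(s,h)\mid0\le s\le1,\ \chi(s,x)\le h\le1\}$, where
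$$\chi(s,r)=r,\qquad\chi(s,-r)=\max\{r-s\sqrt r,\ r(s-\sqrt r)\}\qquad(0\le r\le1).$$
The first term of the maximum is active for $s\le\sqrt r$ and the second for $s\ge\sqrt r$. It follows that $\chi$ is $1$-Lipschitz in $x$. So $G$ is Lipschitz and convex-valued. Since $A=[0,1]^2$ and $K$ are polyhedral, (c) holds by Lemma 4.

The feasible points are those with $x\le0$, and $G(-r)\cap(-K)=\{(\sqrt r,0)\}$ for $r>0$. These points approach no point at the rate $O(r)$. Hence $\mathbb G(x^0,z^0)$ fails for every $z^0$, and so does fuzzy inner calmness\*.

At $z=(s,0)\in P$ we have $K[-z]=K$. For $u=1$ the distance from $G'(0,z;u)$ to $-K$ equals $1$. For $u=-1$ it equals $s$ if $s>0$, and $1$ if $s=0$.

For $F(x)=\{-x\}$ we obtain $\mu(\pm1)=1$. Theorem 2 gives an i-minimizer with radius of stability $1$. For $F(x)=\{x\}$ the origin is not a minimizer, although (2) holds at every $z^0\in P$. Condition (9) detects this, since $\mu(-1)=0$.

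The second example shows that the exact condition $\mathbb E(A,K)$ cannot be expressed through tangent cones alone.

**Example 2** Let $A=\{(s,h)\mid\chi(s)\le h\le1\}$, where $\chi(s)=s^2$ for $s\ge0$ and $\chi(s)=s^4$ for $s\le0$. Let $-K_\pm=\{(s,h)\mid\pm s\ge0,\ h\le0\}$. For both cones $P=E=\{0\}$ and $\psi(s,h)=\max\{h,0\}$. The reflection $s\mapsto-s$ interchanges the cones and preserves $T(A,0)$.

Condition $\mathbb E(A,K_+)$ holds. For $z=(s,h)\in-K_+$ near $0$ we have $d(z,A)\ge c(s^2+|h|)$ with some $c>0$. The choice $a=(-s/\varepsilon,s^4/\varepsilon^4)$ gives $z+\varepsilon a=(0,h+s^4/\varepsilon^3)$, so both inequalities hold in a neighbourhood of $0$ depending on $\varepsilon$. Outside this neighbourhood take $a=0$ and $R$ large.

Condition $\mathbb E(A,K_-)$ fails. For $z=(-s,0)$ with small $s>0$ we have $d(z,A)\le s^4$. The first inequality forces the first coordinate of $a$ to be at least $s/(2\varepsilon)$. Then $\psi(z+\varepsilon a)\ge s^2/(4\varepsilon)>\varepsilon s^4$, which violates the second.

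Thus (9) is sufficient for all convex-valued Lipschitz $G$ with $G(x^0)=A$ when $K=K_+$, but not when $K=K_-$.
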